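# A Short Proof of Asymptotic Optimality for the Bi-directional Fast Marching Tree Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bi-directional Fast Marching Tree algorithm (BFMT\*) is known to be asymptotically optimal, in probability, for robustly feasible problems with Euclidean arc-length cost, independent uniform samples, and a suitable connection radius of order $(\log n/n)^{1/d}$. The published proof imports a path-tracing theorem, built on two nested families of balls, and an induction developed for the unidirectional planner. This paper gives a short, self-contained proof under the same hypotheses and with the same radius. A reference path is traced by nearest samples, whose total displacement is controlled by its expectation, and the two search trees are handled by one symmetric invariant. A separate counting argument recovers the published convergence rate. Against any fixed path with positive clearance, it also replaces the fixed relative tolerance by one of order $\log^{-1/d} n$.

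## I. Introduction

A sampling-based motion planner is *asymptotically optimal* (AO) if the cost of its output approaches the optimum as the number of samples grows. Karaman and Frazzoli [2] initiated the study of this property, and Janson et al. [3] established it for the lazy Fast Marching Tree algorithm (FMT\*). Starek et al. [1] then introduced BFMT\*, which grows one such tree from each endpoint. Their main theorem states that BFMT\* is AO in probability. They also bound the probability of exceeding a fixed relative tolerance by $O(n^{-\eta/d}\log^{-1/d}n)$, where $\eta\ge0$ is a parameter of the connection radius.

The proof in [1] rests on two results of Schmerling et al. [4]. The first, *probabilistic exhaustivity*, covers a reference path by large balls and concentric small balls. Three lemmas show that every large ball contains a sample, that most small balls do, and that the resulting waypoints form a short path. The second is an inductive bound on the tree costs of these waypoints. The two trees are then joined by a case analysis. Nested balls also appear in [2], [3], and in the later analysis of RRT\* by Solovey et al. [5], which applies Markov's inequality to the number of empty small balls.

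One family of balls suffices when the connection radius is much larger than the largest gap in the sample set. This is the setting of the dispersion argument of Janson, Ichter, and Pavone [6], and of the geodesic approximation results in [7]. It does not cover [1], where the radius and the largest gap have the same order. Much smaller radii are treated by Solovey and Kleinbort [8], who use continuum percolation and obtain path lengths within a constant factor of the optimum.

*Statement of Contributions*: We reprove the main theorem of [1] under its original hypotheses, without appeal to any earlier planning result. There are two simplifications.

1. The excess length of a tracing path depends on the *average* distance from the reference path to the samples, which is of order $n^{-1/d}$. The largest distance matters only for connectivity. One expectation therefore replaces the small balls, their two tuning parameters, and the estimate on how many are empty (Lemma 1).
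2. For each tree we follow only the last waypoint of the unbroken run that it contains, counted from its root. This bounds both trees in the same way, with no cases according to where they meet. It also shows that resampling is never triggered when the waypoints exist (Lemma 2).

These two lemmas give the main theorem (Theorem 1), and also the published rate when $\eta=0$. Theorem 2 adds a counting argument that gives the rate for every $\eta\ge0$, in an explicit finite-sample form.

Several ingredients are inherited. Comparing the planner with a sequence of waypoints is the plan of [1], [3], [4], and the union bound over balls along a path goes back to [9]. Lemma 1 may be viewed as the argument of [6] with a mean in place of a maximum; its closest probabilistic relative is [5]. The first two steps of Lemma 2 adapt the obstacle-free invariants in [3, Theorem 3.2], and they reprove the waypoint cost bound of [4, Theorem VI.1].

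## II. Problem Definition

We use the setting of [1]. The configuration space is $\mathcal X\subset\mathbb R^d$. The obstacle region $\mathcal X_{\rm obs}$ contains $\partial\mathcal X$, and $\mathcal X\setminus\mathcal X_{\rm obs}$ is open. Its closure $\mathcal X_{\rm free}$ has finite, positive volume $\mu(\mathcal X_{\rm free})$. We write $B(x,t)$ for the open Euclidean ball and $\zeta_d$ for the volume of the unit ball.

A *feasible path* is a continuous map $\sigma:[0,1]\to\mathcal X_{\rm free}$ of finite length from $x_{\rm init}$ to $x_{\rm goal}$. Its cost is its length, and $J^*$ denotes the optimal cost. If the endpoints coincide, the planner returns the constant path, so we assume $x_{\rm init}\ne x_{\rm goal}$. In particular, $J^*>0$.

A feasible path has *strong $\delta$-clearance*, for $\delta>0$, if all its points are at distance at least $\delta$ from $\mathcal X_{\rm obs}$. For each point $p$ of such a path, $B(p,\delta)$ is connected and avoids $\mathcal X_{\rm obs}\supset\partial\mathcal X$, so it lies in $\mathcal X_{\rm free}$.

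We call the problem *robustly feasible* if there are feasible paths with costs arbitrarily close to $J^*$, each having strong $\delta$-clearance for some $\delta>0$ depending on the path. Every $\delta$-robustly feasible problem in the sense of [1] has this property.

## III. The BFMT\* Algorithm

### A. BFMT\* – Description

Let $S$ consist of $x_{\rm init}$, $x_{\rm goal}$, and $n\ge2$ independent uniform samples from $\mathcal X_{\rm free}$. For a fixed $\eta\ge0$, the connection radius of [1] is

$$
r=4h\lambda^{1/d},\qquad\text{where}\quad h=\left(\frac{\mu(\mathcal X_{\rm free})}{n\,\zeta_d}\right)^{1/d},\quad \lambda=\frac{1+\eta}{d}\log n. \tag{1}
$$

We suppress the dependence on $n$. As $n\to\infty$, we have $r\to0$ and $\lambda\to\infty$.

The algorithm grows a forward tree from $x_{\rm init}$ and a backward tree from $x_{\rm goal}$. Their node sets are $V$ and $V'$, and $c(x)$ and $c'(x)$ are the lengths of the tree paths from the respective roots to $x$. Each node of a tree is either *open* or *closed* in that tree. Initially each tree consists of its root, which is open.

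An *expansion* of the forward tree has three steps, with ties broken arbitrarily. The backward version is symmetric.

1. Select an open node $z$ of least cost.
2. For each $x\in S\setminus V$ with $\|x-z\|<r$, call the open nodes in $B(x,r)$ its *candidate parents*. Choose a candidate $w$ minimizing $c(w)+\|x-w\|$. If the segment from $w$ to $x$ lies in $\mathcal X_{\rm free}$, add $x$ with parent $w$. Otherwise leave $x$ for later.
3. Open the nodes just added, and close $z$.

The cost of a node never changes once it has been added.

The trees are expanded in turn, beginning with the forward tree. As soon as an expansion ends with $V\cap V'\neq\emptyset$, the algorithm returns the path through a common node minimizing $c+c'$. If the tree due for expansion has no open node, a resampling routine, INSERT, is called. Its details will not matter here.

As in [1], the algorithm is run to completion, without an external time limit. Let $J_n$ be the cost of the returned path, with $J_n=\infty$ if none is returned.

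### B. BFMT\* – Variations

Two alternatives are described in [1]. The *balanced trees* rule expands whichever tree has the cheaper open node. The *best path* rule postpones stopping until the node just expanded is already closed in the other tree. Remark 1 covers both.

## IV. Asymptotic Optimality of BFMT\*

Call a sequence $y_0=x_{\rm init},y_1,\dots,y_M=x_{\rm goal}$ of points of $S$ a *chain* if consecutive points are less than $r$ apart and every ball $B(y_m,r)$ lies in $\mathcal X_{\rm free}$. Repeated points are allowed. The *length* of the chain is $\sum_m\|y_{m+1}-y_m\|$. We first show that a short chain is likely to exist, and then that BFMT\* does almost as well as any chain.

### A. Tracing by nearest samples

A ball of radius $t$ in $\mathcal X_{\rm free}$ receives each sample with probability $(t/h)^d/n$. Since $(1-u/n)^n\le e^{-u}$, disjoint balls in $\mathcal X_{\rm free}$ with radii $t_i$ satisfy

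$$
\mathbb P(\text{none of the balls meets }S)\le\exp\Big(-\sum_i (t_i/h)^d\Big). \tag{2}
$$

Theorem 1 needs this only for a single ball.

Fix a feasible path $\sigma$ of length $L$ with strong $\delta$-clearance. Suppose $r\le\delta/2$, and put $N=2L/r$. By (1),

$$
Nh=\frac{L}{2\lambda^{1/d}},\qquad Ne^{-\lambda}=O\big(n^{-\eta/d}\log^{-1/d}n\big). \tag{3}
$$

Both quantities tend to zero for every $\eta\ge0$.

Choose nonrandom *marks* $p_0=x_{\rm init},p_1,\dots,p_K,p_{K+1}=x_{\rm goal}$ in order along $\sigma$, with $K\le N$ and consecutive marks at most $r/2$ apart. For example, cut $\sigma$ into $\lceil N\rceil$ arcs of equal length. Let $y_m$ be a point of $S$ nearest to $p_m$, so that $y_0=p_0$ and $y_{K+1}=p_{K+1}$. Set

$$
D_m=\min\{\|y_m-p_m\|,\ r/4\},\qquad D=\sum_{m=1}^K D_m .
$$

**Lemma 1 (Nearest-sample tracing).** *We have $\mathbb E D\le Nh$. With probability at least $1-Ne^{-\lambda}$, the points $y_0,\dots,y_{K+1}$ form a chain of length at most $L+2D$.*

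*Proof.* For $t\le r/4$, (2) gives $\mathbb P(D_m\ge t)\le e^{-(t/h)^d}$. Hence

$$
\mathbb E D_m\le\int_0^\infty e^{-(t/h)^d}\,dt=h\,\Gamma(1+1/d)\le h,
$$

which proves the first claim.

Taking $t=r/4$ and a union bound shows that, with probability at least $1-Ne^{-\lambda}$, every $y_m$ is less than $r/4$ from $p_m$. On this event, $\|y_{m+1}-y_m\|<r/4+r/2+r/4=r$ and $B(y_m,r)\subset B(p_m,\delta)\subset\mathcal X_{\rm free}$. The polygon through the marks has length at most $L$, and moving its vertex $p_m$ to $y_m$ adds at most $2D_m$. ∎

### B. Asymptotic optimality (AO)

The next lemma is deterministic and holds for any radius $r>0$.

**Lemma 2 (Cost comparison).** *If $S$ contains a chain of length $\ell$, then BFMT\* never calls INSERT and returns a path of cost $J_n\le\ell+2r$.*

*Proof.* Let the chain be $y_0,\dots,y_M$, and let $\ell_m$ be its length up to $y_m$. Consider the state initially or after an expansion, as long as the trees are disjoint and INSERT has not been called. Since $y_0\in V$ and $y_M\in V'$, there are unique indices $a,b$ with

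$$
y_0,\dots,y_a\in V,\quad y_{a+1}\notin V,\qquad\qquad y_b,\dots,y_M\in V',\quad y_{b-1}\notin V'.
$$

Disjointness gives $a<b$. As the trees grow, $a$ can only increase and $b$ can only decrease.

*Step 1: $y_a$ is open.* Otherwise $y_a$ has been expanded, and $y_{a+1}$ was examined during that expansion. Whichever parent was chosen, the segment lay in $B(y_{a+1},r)\subset\mathcal X_{\rm free}$. So $y_{a+1}$ was added, a contradiction.

Likewise, $y_b$ is open in the backward tree. Thus INSERT is never called. Every expansion closes a node and $S$ is finite, so the trees eventually meet.

*Step 2: costs in one tree.* Suppose a forward expansion starts with index $a$, selects $z$, and adds $x$. Then

$$
c(x)\le c(y_a)+\min\{r,\ \|x-y_a\|\}. \tag{4}
$$

Indeed, $z$ is a candidate parent and $y_a$ is open, so $c(x)\le c(z)+r\le c(y_a)+r$. If $\|x-y_a\|<r$, then $y_a$ is itself a candidate, which gives the remaining inequality.

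It follows by induction on expansions that $c(y_m)\le\ell_m$ whenever $y_m\in V$. This is clear for the root. A newly added $y_m$ has $m>a$, so (4) gives $c(y_m)\le\ell_a+\|y_m-y_a\|\le\ell_m$.

In particular, (4) yields $c(x)\le\ell_a+r$ for every node $x$ added. By symmetry, a backward expansion adds only nodes with $c'(x)\le\ell-\ell_b+r$.

*Step 3: the meeting.* Take $a$ and $b$ as they are just before the final expansion. By their monotonicity, the last two bounds hold with these values for all nodes of the respective final trees. For a common node $x$, therefore,

$$
J_n\le c(x)+c'(x)\le(\ell_a+r)+(\ell-\ell_b+r)\le\ell+2r. \qquad\blacksquare
$$

**Remark 1 (Alternative expansion and termination rules).** The proof never uses the order in which the trees are expanded, so it covers the balanced trees rule.

The best path rule cannot stop before the trees meet, and further expansions can only lower $\min_{V\cap V'}(c+c')$. It also terminates without resampling. Both expansion orders close the two roots first, so the rule stops at the latest when either tree expands the other's root. Until then the forward tree has an open node: $y_a$ if part of the chain is missing from $V$, and $x_{\rm goal}$ otherwise. The backward tree is symmetric. Hence Lemma 2, and both theorems below, hold for these variations.

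Together, Lemmas 1 and 2 give, for every $t>0$,

$$
\mathbb P(J_n>L+2r+2t)\le Ne^{-\lambda}+\mathbb P(D>t). \tag{5}
$$

**Theorem 1 (BFMT\* asymptotic optimality).** *For a robustly feasible problem, run BFMT\* with the radius (1), where $\eta\ge0$. Then, for every $\varepsilon>0$,*

$$
\lim_{n\to\infty}\mathbb P\big(J_n>(1+\varepsilon)J^*\big)=0 .
$$

*Proof.* Choose $\sigma$ with strong $\delta$-clearance for some $\delta>0$ and length $L\le(1+\varepsilon/2)J^*$. Put $t=\varepsilon J^*/8$. For large $n$ we have $r\le\min\{\delta/2,t\}$, so $L+2r+2t\le(1+\varepsilon)J^*$. By (5) and Markov's inequality,

$$
\mathbb P\big(J_n>(1+\varepsilon)J^*\big)\le Ne^{-\lambda}+\frac{Nh}{t}.
$$

This tends to zero by (3). ∎

### C. Convergence rate

The bound just obtained is $O(\log^{-1/d}n)$, which is already the rate of [1] for $\eta=0$. For $\eta>0$ we need a better tail bound on $D$. We use two standard devices: a last-exit choice of marks and a union bound over integer vectors.

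**Theorem 2 (Convergence rate).** *Let $\sigma$ be a feasible path of length $L$ with strong $\delta$-clearance. Run BFMT\* with the radius (1), where $\eta\ge0$. If $r\le\delta/2$, then, with $N=2L/r$,*

$$
\mathbb P\Big(J_n>\big(1+4\lambda^{-1/d}\big)L+2r\Big)\le Ne^{-\lambda}+e^{-N/2}. \tag{6}
$$

*Consequently, for fixed $\varepsilon>0$,*

$$
\mathbb P\big(J_n>(1+\varepsilon)L\big)=O\big(n^{-\eta/d}\log^{-1/d}n\big). \tag{7}
$$

*If the problem is robustly feasible, (7) also holds with $J^*$ in place of $L$.*

*Proof.* Take marks $p_m=\sigma(\tau_m)$, where $\tau_0=0$ and

$$
\tau_{m+1}=\max\{\tau\in[\tau_m,1]:\|\sigma(\tau)-p_m\|\le r/2\},
$$

stopping when the value $1$ is reached. If $\tau_{m+1}<1$, then $\|p_{m+1}-p_m\|=r/2$, and the rest of the path stays farther than $r/2$ from $p_m$. Each such step uses length at least $r/2$, so the construction ends at $\tau_{K+1}=1$ with $K\le N$. Moreover, the balls $B(p_m,r/4)$ for $1\le m\le K$ are disjoint.

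Let $Q=\lceil N\rceil$. If $D>4Nh$, then

$$
\sum_{m=1}^K\Big\lfloor \frac{D_m}{2h}\Big\rfloor>2N-K\ge N .
$$

So there are integers $k_1,\dots,k_K\ge0$ with sum $Q$ such that $D_m\ge2hk_m$ for every $m$. The number of nonnegative integer vectors with this sum is at most $2^{Q+K}\le4^Q$.

Fix one such vector. The inequalities $D_m\ge2hk_m$ can hold only if every $2hk_m\le r/4$. In that case they require the disjoint balls $B(p_m,2hk_m)$ to miss $S$. By (2), this has probability at most $\exp(-\sum_m(2k_m)^d)\le e^{-2Q}$. Therefore

$$
\mathbb P(D>4Nh)\le(4e^{-2})^Q\le e^{-N/2}.
$$

Substituting $t=4Nh=2L\lambda^{-1/d}$ in (5) proves (6).

The threshold in (6) tends to $L$. Also, $N$ has order $(n/\log n)^{1/d}$, so $e^{-N/2}$ decays faster than every power of $n$. Thus (3) gives (7). For the last claim, apply (6) to a path with positive clearance and $L\le(1+\varepsilon/2)J^*$. ∎

### D. Sampling and radius generalizations

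*Non-uniform sampling.* The sampling distribution enters only through (2). If the independent samples have a density at least $f_{\min}>0$ on $\mathcal X_{\rm free}$, both theorems hold with $\mu(\mathcal X_{\rm free})$ replaced by $1/f_{\min}$ in (1).

*Smaller radii.* The factor $4$ in (1) may be replaced by any $\gamma>2$. Put $\beta=1-2/\gamma$, use mark spacing $\beta r$ and $N=L/(\beta r)$, and truncate $D_m$ at $r/\gamma=h\lambda^{1/d}$. Since $\beta r+2r/\gamma=r$, Lemma 1 holds with the same proof. The quantities in (3) change only by constant factors, so Theorem 1 follows.

For Theorem 2, consider the event $D>4Nh/\beta$ and round in units of $2h/\beta$. The balls $B(p_m,2hk_m)$ still miss $S$, and they are disjoint because their radii are below $\beta r/2$. This gives (6) with $8/(\beta^2\gamma)$ in place of $4$, and hence (7).

A remark in [1] states without proof that the factor $2$ itself suffices. Our argument gives asymptotic optimality at that factor when $\eta>0$, by absorbing $(1+\eta)^{1/d}$ into $\gamma$. At exactly $\gamma=2$, we claim neither the case $\eta=0$ nor the rate (7).

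## V. Conclusion

For robustly feasible problems with arc-length cost, the asymptotic optimality of BFMT\* at the radius of [1] follows from two facts. Moving the marks of a reference path to their nearest samples adds a vanishing amount of length with high probability. The two lazy trees then lose at most $2r$ against the resulting chain. One further union bound gives the convergence rate. The second fact holds for arbitrary finite sample sets, so it can be reused with other sampling schemes. We have not treated the more general costs discussed informally in [1].
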